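\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,times,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\one{\mathbf{1}}
\def\e{\mathbf{e}}
\def\tr{{\rm tr}}
\def\clip{{\rm clip}}
\newcommand{\rms}[1]{\|#1\|_{\rm rms}}

\begin{document}

\title{The Minimax Rate of One-Sided 1-Bit Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a tall $m\times n$ matrix with rank at most $r$ and bounded entries, of which $d$ random entries per row are observed through logit or probit bits. The mean squared error of completing such a matrix is at least of order $\min\{1,r/d\}$, however many rows there are. We ask how well its singular values and right singular vectors can be estimated. We give a polynomial-time estimator that reaches squared error $\varepsilon$ from $O(\log(1/\varepsilon))$ bits per row, a number that does not depend on the rank. It needs no incoherence, no bound on the condition number and no distribution on the rows. For fixed $\varepsilon$ it works once $n\ge{\rm poly}(r)$ and $m\ge{\rm poly}(r)\,n\log n$. Together with a lower bound, this shows that for fixed rank, polynomially tall matrices and $d$ up to a small power of $m$, the minimax error is $d^{-1}\exp(-\Theta(\min\{d,\sqrt{\log m}\}))$. Unquantized observations with the same noise give an error that is polynomially small in $m$ already for $d=2$. Thus quantization, which changes only constants in matrix completion, changes the rate in the one-sided problem.
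\end{abstract}

\section{INTRODUCTION}
Binary data with a low-rank explanation occur in educational testing, recommendation systems and DNA haplotype assembly. In these applications the data matrix is tall. There are many more examinees, users or reads than questions, items or sites, and each contributes only a few bits. Often it is the columns that one wants to learn about.

The standard model for such data is 1-bit matrix completion \cite{DPBW}. For an unknown $M^*\in\reals^{m\times n}$, a link function $f$ and an index set $\Omega$, one observes independent signs with
\begin{equation}\label{model}
\mathbb{P}(Y_{ij}=+1)=1-\mathbb{P}(Y_{ij}=-1)=f(M^*_{ij}),\qquad (i,j)\in\Omega .
\end{equation}
The first estimators replaced the rank by a convex surrogate \cite{DPBW,CZ}. Bhaskar and Javanmard \cite{BJ} studied the exact class
\begin{equation}\label{class}
\cC=\{M\in\reals^{m\times n}:\ {\rm rank}(M)\le r,\ \|M\|_\infty\le\alpha\}
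\end{equation}
under patterns with $d$ entries in every row. Under random sampling, the optimal mean squared error on $\cC$ is of order $r\max(m,n)/|\Omega|$, up to a logarithm \cite{KLMS}. This rate has two consequences. For $m\ge n$ it equals $r/d$, so additional rows do not help. It is also the rate for unquantized noisy entries, so at a fixed signal-to-noise ratio a bit is essentially as useful as a real number.

In this paper we show that neither conclusion holds for the column side of $M^*$, by which we mean its singular values and right singular vectors. Following \cite{CLV}, we call their estimation \emph{one-sided} completion. For every $M^*\in\cC$, squared error $\varepsilon$ is attainable from $O(\log(1/\varepsilon))$ bits per row in place of $r/\varepsilon$. In particular, $d$ may be far smaller than $r$, so that no single row can be estimated. The price is paid in rows: for fixed rank, the best possible gain over the rate $1/d$ is a factor $\exp(\Theta(\min\{d,\sqrt{\log m}\}))$.

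The difficulty is that $M^*_{ij}$ is a nonlinear function of $Q_{ij}=\E Y_{ij}$, while one bit gives unbiased estimates only of affine functions of $Q_{ij}$. One could predict $Q_{ij}$ linearly from other bits in the row and multiply several such predictions. However, low rank makes these predictions accurate in mean square, and that does not control their products. We instead evaluate the power series of the inverse link by Horner's rule. Each step multiplies by fresh bits and then projects onto a subspace learned from other rows. In expectation both operations contract the Euclidean norm, so errors do not build up.

{\bf Notation}: We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_\infty$ for the operator norm, the Frobenius norm and the largest absolute entry. For a matrix or vector, $\rms{A}$ is the root mean square of its entries. The symbol $\circ$ is the entrywise product, $\one$ is an all-ones vector and $\e_j$ is a standard basis vector. Scalar functions act entrywise, except that $A^{1/2}$ and the positive part $A_+$ of a symmetric matrix act on eigenvalues. All projectors are orthogonal. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $f$, and never on $r$. They may change from line to line.

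\section{MODEL ASSUMPTIONS}\label{sec:model}
We assume $M^*\in\cC$ and nothing else about $M^*$. In each row, $\Omega$ contains a uniformly random set of exactly $d$ columns, chosen independently across rows. The link is the logit $f(x)=1/(1+e^{-x/\sigma})$ or the probit $f(x)=\Phi(x/\sigma)$. The quantities $f$, $\alpha$ and $r$ are known.

Our target is the $n\times n$ matrix
\[
S^*=\Big(\frac{M^{*\top}M^*}{mn}\Big)^{1/2},
\]
which determines $M^*$ up to an orthogonal transformation on the left. Note that $\|S^*\|_F=\rms{M^*}\le\alpha$. We consider the minimax errors for $S^*$ and for the row space alone:
\begin{equation}\label{risks}
\cE=\inf_{\widehat S}\sup_{M^*\in\cC}\E\|\widehat S-S^*\|_F^2,\qquad
\cE_{\rm sub}=\inf_{\widehat P}\sup_{M^*\in\cC}\E\rms{M^*(I-\widehat P)}^2 .
\end{equation}
Here $\widehat P$ ranges over estimators that are projectors of rank at most $r$.

These losses are on the same scale as the usual one. The Araki--Yamagami inequality \cite{AY} states that
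\begin{equation}\label{AY}
\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F .
\end{equation}
Hence any estimate $\widehat M$ gives an estimate of $S^*$ with loss at most $2\rms{\widehat M-M^*}^2$. Also, if $\widehat P$ projects onto the range of a symmetric $\widehat S$, then
\begin{equation}\label{sub}
\rms{M^*(I-\widehat P)}=\|(S^*-\widehat S)(I-\widehat P)\|_F\le\|\widehat S-S^*\|_F .
\end{equation}

Put $\psi=2f-1$, $Q=\psi(M^*)$, $\beta=\psi(\alpha)<1$ and $g=\psi^{-1}$. The function $\psi$ is odd and is analytic near the real line. The other property of the link that we use is
\begin{equation}\label{series}
g(y)=\sum_{k\ge0}a_ky^k\ \ (|y|<1),\qquad a_k=0\ \text{ for even }k,\qquad a_k\ge c^k\ \text{ for odd }k .
\end{equation}
For the logit, $a_k=2\sigma/k$ for odd $k$. For the probit, $g'=a_1\exp(g^2/2\sigma^2)$ with $a_1=\sigma\sqrt{\pi/2}$. This equation shows that all $a_k\ge0$ and that $(k+2)a_{k+2}\ge\frac{a_1}{2\sigma^2}\sum_{i+j=k+1}a_ia_j$. Induction gives $a_k\ge a_1(\pi/12)^{(k-1)/2}$ for odd $k$. Since $g$ is analytic along $[0,1)$, Pringsheim's theorem shows that the series converges for $|y|<1$.

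\section{PERFORMANCE UPPERBOUND AND LOWERBOUND}\label{sec:main}
We first state the guarantee for the estimator of Sec.~\ref{sec:alg}.

\begin{thm}\label{thm:up}
There are constants $C_0$ and $C$ with the following property. For $0<\varepsilon\le1/2$, let
\[
D=\lceil C_0\log(1/\varepsilon)\rceil,\qquad R=\binom{r+D}{D},\qquad L=\log\Big(2+\frac{R^2}{\varepsilon d}\Big).
\]
Suppose that
\begin{equation}\label{hyp}
d\ge2D,\qquad n\ge(R/\varepsilon)^C,\qquad m\ge(R/\varepsilon)^C\,e^{CL\min\{L,D\}}\,n\log n .
\end{equation}
Then the estimator of Sec.~\ref{sec:alg} returns a positive semidefinite $\widehat S$ of rank at most $r$ such that
\[
\E\|\widehat S-S^*\|_F^2\le C\varepsilon\qquad\text{for every }M^*\in\cC .
\]
In particular, $\cE\le C\varepsilon$ and $\cE_{\rm sub}\le C\varepsilon$.
\end{thm}

The lower bound applies to all estimators, regardless of running time.

\begin{thm}\label{thm:low}
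There is a constant $C$ with the following property. Let $N\ge3$ be an integer and let $0<\eta\le1$, with $\eta n\ge8r$ and $m\ge e^{CN}$. Suppose that
\begin{equation}\label{lowhyp}
N>d\qquad\text{or}\qquad rm\,(d\eta/r)^N\le1 .
\end{equation}
Then $\cE\ge\eta e^{-CN}$. If moreover $r>N$ and $m\ge48r^2$, then $\cE_{\rm sub}\ge\eta e^{-CN}$.
\end{thm}

The two theorems are proved in Secs.~\ref{sec:up} and~\ref{sec:low}, and their corollaries in Sec.~\ref{sec:cor}. When the rank is fixed, the bounds agree up to the constant in the exponent.

\begin{coro}\label{cor:rate}
Fix $r$ and $0<\nu<1/2$. There are positive $c_1,C_1,\nu_1,m_0$, depending only on $\alpha,f,r,\nu$, such that whenever $m\ge m_0$, $m^\nu\le n\le m^{1-\nu}$ and $1\le d\le m^{\nu_1}$,
\begin{equation}\label{rate}
\frac1d\,e^{-C_1t}\le\cE\le\frac{C_1}{d}\,e^{-c_1t},\qquad t=\min\{d,\sqrt{\log m}\}.
\end{equation}
\end{coro}

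For arbitrary rank, they determine the number of bits per row up to a constant factor.

\begin{coro}\label{cor:bits}
Let $0<\varepsilon\le c$ and $\ell=\log(1/\varepsilon)$.
\begin{itemize}
\item[(a)] If $d\ge C\ell$, $n\ge(2r)^{C\ell}$ and $m\ge(2r)^{C\ell^2}n\log n$, then $\cE\le\varepsilon$ and $\cE_{\rm sub}\le\varepsilon$.
\item[(b)] If $m\ge n\ge8r/\sqrt\varepsilon$ and $\cE<\varepsilon$, then, with $N=\lfloor c\ell\rfloor$,
\[
d\ge N\qquad\text{and}\qquad m>\frac1r\Big(\frac{r}{d\sqrt\varepsilon}\Big)^{N}.
\]
The same holds with $\cE_{\rm sub}$ in place of $\cE$ when $r>N$ and $m\ge48r^2$.
\end{itemize}
\end{coro}

Two questions remain open. The exponent of $r$ in the number of rows is of order $\ell^2$ in (a) and of order $\ell$ in (b). Also, the lower bound for the row space needs $r>N$, so for fixed $r$ we do not claim that $\cE_{\rm sub}$ obeys the lower bound in \eqref{rate}.

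\subsection{Comparison with previous work}
The bounds of \cite{DPBW,CZ,BJ,KLMS} concern all of $M^*$. Through \eqref{AY} they give at best $\cE=O(r/d)$. For fixed $r$ and $d\asymp\sqrt{\log m}$ this is $(\log m)^{-1/2}$, whereas \eqref{rate} gives $\exp(-\Theta(\sqrt{\log m}))$. For $d\le r$ they give nothing, whereas Corollary~\ref{cor:bits} applies. The spectral gap assumption of \cite{BJ} in fact excludes tall sparse patterns. The second singular value $\sigma_2$ of a biregular pattern satisfies $\sigma_2^2\ge(md/n)(1-d/n)$, so $\sigma_2=O(\sqrt d)$ forces $m=O(n)$ when $d\le n/2$. We keep their class and their fixed number of entries per row, and take the pattern to be random.

One-sided completion was introduced by Cao, Liang and Valiant \cite{CLV}; see also \cite{ZZNL}. They recover the column factors from two exact entries per row, with squared error $O(r\sqrt{n\log n/m})$. Their method uses the product of two observations as an estimate of an entry of $M^{*\top}M^*/m$. Applied to bits, it estimates $Q^\top Q/m$, whose leading eigenspace is in general a different subspace.

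\begin{remark}\label{rem:real}
The slow rate in \eqref{rate} is caused by quantization. The bit $Y_{ij}$ is the sign of $\widetilde Y_{ij}$, the sum of $M^*_{ij}$ and logistic or Gaussian noise. Suppose that $\widetilde Y_{ij}$ itself is observed, with $d\ge2$ and $m\ge n$. In each row pick two distinct observed columns $J,J'$ at random, and let $\widehat K$ be the average over rows of the symmetric part of $(n-1)\widetilde Y_{iJ}\widetilde Y_{iJ'}\e_J\e_{J'}^\top$. Then $\E\widehat K$ is $S^{*2}$ without its diagonal, whose entries are at most $\alpha^2/n$. Condition on all noise values being at most $C\log m$ in absolute value, which keeps them independent and centered. Lemma~\ref{lem:bern} gives $\|\widehat K-\E\widehat K\|_2\le C\sqrt{n/m}\log^3m$ with probability at least $1-1/m$. Lemma~\ref{lem:root} with $Z=M^*$ then bounds the expected loss by
\[
Cr\big(\sqrt{n/m}\,\log^3m+1/n\big).
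\]
In the setting of Corollary~\ref{cor:rate} this is at most $m^{-\nu/2+o(1)}$. With bits, the minimax error is $m^{-o(1)}$ for every $d=m^{o(1)}$.
\end{remark}

The rows of $M^*$ are incidental parameters in the sense of Neyman and Scott \cite{NS}. High-order corrections for the resulting bias have been developed for panel data \cite{DW,BJW,BDPW}. There the target has fixed dimension, and the law of a row given its own effect is known up to a fixed number of parameters. Here that law depends on all the unknown column factors, which may be arbitrarily ill-conditioned.

Several ingredients of our proofs are known. The pairing of polynomial approximation with moment matching comes from functional estimation \cite{LNS}. Moments of success probabilities are estimated from repeated tosses of the same coin in \cite{TKV}; our model has no repeated tosses. Learning a subspace from pairs before estimating higher moments appears in work on mixtures \cite{RSS}. Lemma~\ref{lem:rank} is a standard argument \cite{Xu}, and the first step of Lemma~\ref{lem:step} uses the idea of thresholding at an enlarged rank \cite{JTK}. To our knowledge, the recursion that alternates multiplications with learned projections is new, as are the graded trimming that gives the factor $1/d$ in \eqref{rate} and the resulting rates.

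\section{ESTIMATION}\label{sec:alg}
Put $\tau=(1+\beta)/2$, $\kappa=\beta/\tau<1$, $b_k=a_k\tau^k$ and $G=\sum_kb_k=g(\tau)$. Define
\[
H_k(y)=\sum_{l\ge k}b_l\,(y/\tau)^{l-k},\qquad X_k=H_k(Q).
\]
Then $|H_k|\le G$ on the complex disc $|y|\le\tau$, and Horner's rule reads
\begin{equation}\label{horner}
X_0=M^*,\qquad X_k=b_k\one\one^\top+\tau^{-1}Q\circ X_{k+1}.
\end{equation}
The estimator runs \eqref{horner} from $k=D-1$ down to $k=0$. At stage $k\ge1$ it learns a projector $W_k$ that nearly fixes the rows of $X_k$ and has a small diagonal. The small diagonal controls the variance, and it is obtained by discarding a fraction $\eta_k$ of the columns. An error made at stage $k$ is damped at each later stage, so $\eta_k$ can grow geometrically with $k$.

Fix $0<\theta\le1/2$ such that $\kappa_1:=\kappa(1+\theta)(1+2\theta)<1$. The parameters are
\begin{gather*}
R'=\lceil(1+\theta^{-2})R\rceil,\quad \eta_k=\varepsilon\kappa_1^{-k},\quad \Lambda_k=\frac{R'}{\theta^2\eta_k},\quad \zeta=\frac\varepsilon R,\quad s=\Big\lfloor\frac d{2D}\Big\rfloor,\quad p=\frac{\zeta^2}D,\\
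V=G^2\tau^{-2D}\prod_{k=1}^{D-1}\Big(1+\frac{\Lambda_k}s\Big),\qquad T=\max\{1,\sqrt{\Lambda_0}\,V/\zeta\}.
\end{gather*}
Let $\clip$ denote truncation to $[-T,T]$.

We first convert each row into $2Ds\le d$ independent uniform column indices with their bits. Order the observed columns at random. If $u$ distinct columns have been drawn so far, then with probability $u/n$ repeat one of them, chosen uniformly, and otherwise take the next observed column. A repeated column comes with the same bit. For the analysis we imagine that all $n$ bits of the row have been generated. The indices are independent of these bits.

For $k=D-1,\dots,0$, stage $k$ consists of the following steps.
\begin{enumerate}
\item Select each row not selected before, independently with probability $p$. For a selected row $i$, set $\hat y_D=0$ and compute
\begin{equation}\label{yhat}
\hat y_l=W_l\Big(b_l\one+\frac{n}{\tau s}\sum_{u=1}^sY_{iJ_{l,u}}\,(\hat y_{l+1})_{J_{l,u}}\,\e_{J_{l,u}}\Big),\qquad l=D-1,\dots,k+1,
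\end{equation}
with $s$ fresh indices $J_{l,u}$ for each $l$. With one more fresh index $J$, put
\begin{equation}\label{zhat}
\hat z_i=b_k\one+\frac n\tau\,Y_{iJ}\,\clip\big((\hat y_{k+1})_J\big)\,\e_J .
\end{equation}
This uses at most $Ds$ indices. Repeat the computation with other indices of the same row to get $\hat z_i'$.
\item Form
\[
\widehat K_k=\frac1{pm}\sum_{i\ \text{selected at stage }k}\frac{\hat z_i\hat z_i'^\top+\hat z_i'\hat z_i^\top}{2n}.
\]
\item If $k\ge1$, let $P$ project onto the eigenvectors of the $R'$ largest eigenvalues of $\widehat K_k$. Let $\Pi$ project onto the coordinates $j$ with $P_{jj}\le R'/(\eta_kn)$. Let $W_k$ project onto the eigenvectors of $\Pi P\Pi$ with eigenvalue at least $\theta^2$.
\item If $k=0$, let $\widehat S$ be a best rank-$r$ approximation of $(\widehat K_0)_+^{1/2}$. If $\|\widehat S\|_F>\alpha$, rescale it to norm $\alpha$. Return $\widehat S$.
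\end{enumerate}
The procedure uses fewer than $2D$ symmetric eigendecompositions and polynomially many other arithmetic operations.

\section{PROOF OF THEOREM \ref{thm:up}}\label{sec:up}
We compare the algorithm with a version of \eqref{horner} that uses the learned projectors but has no sampling noise:
\begin{equation}\label{ideal}
Z_{D-1}=b_{D-1}\one\one^\top,\qquad Z_k=b_k\one\one^\top+\tau^{-1}Q\circ(Z_{k+1}W_{k+1}).
\end{equation}
The matrix $Z_k$ is determined before stage $k$ begins. We show that $\widehat K_k$ is close to $Z_k^\top Z_k/(mn)$, and that this keeps $Z_{k-1}$ close to $X_{k-1}$.

Note that $R\ge\max\{r,D\}+1$, that $\Lambda_k\le\Lambda_0\le CR/\varepsilon$, and that $\tau^{-D}\le\varepsilon^{-C}$. By \eqref{hyp} we have $R'<n$. Since $W_k\preceq\theta^{-2}\Pi P\Pi$, and by the Cauchy--Schwarz inequality,
\begin{equation}\label{lev}
(W_k)_{jj}\le\Lambda_k/n,\qquad \|y\|_\infty\le\sqrt{\Lambda_k}\,\rms y\quad\text{for }y\in{\rm range}(W_k).
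\end{equation}

\begin{lemma}\label{lem:rank}
If $C_0$ is large enough, then for every $k$ there is a matrix $\bar X_k$ of rank at most $R$ with $\|\bar X_k-X_k\|_\infty\le\sqrt\varepsilon$.
\end{lemma}
\begin{IEEEproof}
On $[-\alpha,\alpha]$ we have $|\psi|\le\beta<\tau$. Hence $\psi$ is analytic with $|\psi|<\tau$ inside a Bernstein ellipse for this interval, with some parameter $\rho>1$. There every function $H_k(\psi(\cdot))$ is analytic and bounded by $G$. By Bernstein's theorem \cite[Theorem 8.2]{Tref}, it is within $2G\rho^{-D}/(\rho-1)\le\sqrt\varepsilon$ of a polynomial of degree $D$ on $[-\alpha,\alpha]$. Let $\bar X_k$ be this polynomial applied entrywise to $M^*$. Write $M^*_{ij}=\langle u_i,v_j\rangle$ with $v_j\in\reals^r$. Each row of $\bar X_k$ is a combination of the $R$ monomials of degree at most $D$ in $v_j$.
\end{IEEEproof}

The next lemma shows that Step 3 multiplies the existing error by a factor close to one. A factor of $2$ would not suffice, because $\kappa$ may be close to one.

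\begin{lemma}\label{lem:step}
Let $Z,X\in\reals^{m\times n}$, with ${\rm rank}(X)\le R$ and $\|X\|_\infty\le G+1$. Suppose that $\|\widehat K_k-Z^\top Z/(mn)\|_2\le\zeta'$. Then
\[
\rms{ZW_k-X}\le(1+\theta)(1+2\theta)\rms{Z-X}+C\big(\sqrt{R\zeta'}+\sqrt{\eta_k}\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $E=Z-X$ and $\Delta=\rms E$. Let $\Gamma$ be the $m\times m$ projector onto the column space of $X$. For any $n\times n$ projector $A$,
\[
ZA-X=\Gamma E+(I-\Gamma)EA-\Gamma Z(I-A).
\]
The first two terms are orthogonal, and their sum has norm at most $\Delta$. Therefore
\begin{equation}\label{split}
\rms{ZA-X}\le\Delta+\rms{\Gamma Z(I-A)} .
\end{equation}

We first take $A=P$. Let $\lambda_j$ and $\sigma_j$ denote eigenvalues and singular values in decreasing order. By Weyl's inequalities,
\[
\frac{\|Z(I-P)\|_2^2}{mn}\le\lambda_{R'+1}(\widehat K_k)+\zeta'\le\frac{\sigma_{R'+1}(Z)^2}{mn}+2\zeta'\le\frac{\sigma_{R'-R+1}(E)^2}{mn}+2\zeta'\le\frac{\theta^2\Delta^2}R+2\zeta' .
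\]
Since $\Gamma$ has rank at most $R$, it follows that
\begin{equation}\label{omega}
\omega:=\rms{\Gamma Z(I-P)}\le\theta\Delta+\sqrt{2R\zeta'},\qquad \rms{ZP-X}\le\Delta+\omega .
\end{equation}

Next we account for the trimming. As $\tr P=R'$, at most $\eta_kn$ columns are discarded. Hence $\delta:=\rms{X(I-\Pi)}\le(G+1)\sqrt{\eta_k}$. Choose an orthonormal basis $(x_a)$ of ${\rm range}(P)$ consisting of eigenvectors of $P\Pi P$, with eigenvalues $s_a^2$. The vectors $\Pi x_a$ are orthogonal with squared norms $s_a^2$. The vectors $(I-\Pi)x_a$ are orthogonal with squared norms $1-s_a^2$. Moreover, $W_k$ projects onto the span of those $\Pi x_a$ with $s_a^2\ge\theta^2$. So for $x=\sum_ac_ax_a$,
\[
\|(I-W_k)\Pi x\|_2^2=\sum_{s_a^2<\theta^2}c_a^2s_a^2\le\frac{\theta^2}{1-\theta^2}\|(I-\Pi)x\|_2^2\le4\theta^2\|(I-\Pi)x\|_2^2 .
\]
Applying this to the rows of $ZP$ and using \eqref{omega}, we get
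\[
\rms{ZP\Pi(I-W_k)}\le2\theta\rms{ZP(I-\Pi)}\le2\theta(\Delta+\omega+\delta).
\]

Finally, \eqref{split} remains true for the pair $Z\Pi,X\Pi$, with the same $\Gamma$ and $\Delta$. Take $A=W_k$ and note that $\Pi W_k=W_k$. Splitting $Z=Z(I-P)+ZP$ gives
\[
\rms{ZW_k-X\Pi}\le\Delta+\rms{\Gamma Z\Pi(I-W_k)}\le\Delta+\omega+2\theta(\Delta+\omega+\delta).
\]
Thus $\rms{ZW_k-X}\le(1+2\theta)(\Delta+\omega+\delta)$, and \eqref{omega} completes the proof.
\end{IEEEproof}

In Lemmas~\ref{lem:bias} and~\ref{lem:conc} we condition on everything used before stage $k$. The data in rows not yet selected are independent of this information.

\begin{lemma}\label{lem:bias}
Let $i$ be a row not selected before stage $k$, and let $z^\top$ be row $i$ of $Z_k$. Then $\|\E\,\hat z_i\hat z_i'^\top-zz^\top\|_2\le C\zeta n$.
\end{lemma}
\begin{IEEEproof}
Let $Y\in\{\pm1\}^n$ be the complete vector of bits in row $i$, and let $q=\E Y$. Let $y_l^\top$ be row $i$ of $Z_lW_l$, with $y_D=0$. By \eqref{ideal} and $\sum b_l=G$, the vectors $z$ and $y_l$ have rms norm at most $G$.

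\emph{Variance and clipping.} For a fixed $y$ and a uniform index $J$, the vector $nY_Jy_JW_l\e_J$ has conditional mean $W_l(Y\circ y)$ given $Y$. By \eqref{lev}, its squared rms norm has mean $n\,\E[y_J^2(W_l)_{JJ}]\le\Lambda_l\rms y^2$. So $v_l:=(\E[\rms{\hat y_l}^2\mid Y])^{1/2}$ satisfies
\[
v_l\le b_l+\tau^{-1}(1+\Lambda_l/s)^{1/2}v_{l+1}.
\]
It follows that $v_{k+1}^2\le V$. Using \eqref{lev} again,
\begin{equation}\label{clipbias}
\E\big[\rms{\clip(\hat y_{k+1})-\hat y_{k+1}}\mid Y\big]\le\frac1T\E\big[\rms{\hat y_{k+1}}\|\hat y_{k+1}\|_\infty\mid Y\big]\le\frac{\sqrt{\Lambda_0}\,V}T\le\zeta .
\end{equation}

\emph{Replacing $Y$ by $q$.} Let $\bar y_l=\E[\hat y_l\mid Y]$. Then $\bar y_l=W_l(b_l\one+\tau^{-1}Y\circ\bar y_{l+1})$, so
\[
\bar y_l-y_l=\tau^{-1}W_l\big(Y\circ(\bar y_{l+1}-y_{l+1})\big)+\tau^{-1}W_l\big((Y-q)\circ y_{l+1}\big).
\]
The entries of $Y-q$ are independent and centered, and $y_{l+1}$ is fixed. By \eqref{lev}, $\E\rms{W_l((Y-q)\circ y_{l+1})}^2\le G^2\Lambda_0/n$. Iterating and using the bound on $n$ in \eqref{hyp},
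\begin{equation}\label{bits}
\big(\E\rms{\bar y_{k+1}-y_{k+1}}^2\big)^{1/2}\le D\tau^{-D}G\sqrt{\Lambda_0/n}\le\zeta .
\end{equation}

\emph{Conclusion.} Given $Y$, the vectors $\hat z_i$ and $\hat z_i'$ are independent with a common mean $\bar z$. Hence $\E\,\hat z_i\hat z_i'^\top=\E\,\bar z\bar z^\top$. By \eqref{zhat}, \eqref{clipbias} and \eqref{bits},
\[
\bar z=z+u+w,\qquad u=\tau^{-1}(Y-q)\circ y_{k+1},\qquad \E\rms w^2\le C\zeta^2 .
\]
The vector $u$ is centered and $\rms u\le2G/\tau$. Its covariance is diagonal, with entries at most $\Lambda_0G^2/\tau^2\le\zeta n$ by \eqref{lev} and \eqref{hyp}. Since $\|xy^\top\|_2=n\rms x\rms y$, the terms containing $w$ contribute at most $C\zeta n$.
\end{IEEEproof}

We use the matrix Bernstein inequality in the following form.

\begin{lemma}\label{lem:bern}\cite[Theorem 1.4]{Tropp}
Let $A_i$ be independent centered symmetric $n\times n$ matrices with $\|A_i\|_2\le B$ and $\|\sum_i\E A_i^2\|_2\le v$. Then for $x>0$,
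\[
\mathbb{P}\Big(\Big\|\sum_iA_i\Big\|_2\ge x\Big)\le2n\exp\Big(-\frac{x^2/2}{v+Bx/3}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:conc}
Suppose that at most $\zeta m$ rows were selected before stage $k$. Then, with conditional probability at least $1-\zeta$,
\begin{equation}\label{good}
\|\widehat K_k-Z_k^\top Z_k/(mn)\|_2\le C\zeta .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The rows selected earlier contribute at most $G^2\zeta$ to $Z_k^\top Z_k/(mn)$ in operator norm. By Lemma~\ref{lem:bias}, it suffices to bound $\widehat K_k-\E\widehat K_k$.

From \eqref{zhat} we have $\|\hat z_i\|_2\le CnT$ and
\[
\E\,\hat z_i\hat z_i^\top\preceq2b_k^2\one\one^\top+2(nT/\tau)^2\,\E\,\e_J\e_J^\top\preceq CnT^2I .
\]
The same bounds hold for $\hat z_i'$. Let $F_i=\hat z_i\hat z_i'^\top/n$. Its symmetric part $\bar F_i$ satisfies $\bar F_i^2\preceq(F_iF_i^\top+F_i^\top F_i)/2$. Hence $\|\bar F_i\|_2\le CnT^2$ and $\|\E\bar F_i^2\|_2\le CnT^4$. Each $\bar F_i/(pm)$ enters $\widehat K_k$ independently with probability $p$. Lemma~\ref{lem:bern}, with $B=CnT^2/(pm)$ and $v=CnT^4/(pm)$, gives
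\begin{equation}\label{tail}
\mathbb{P}\big(\|\widehat K_k-\E\widehat K_k\|_2\ge\zeta\big)\le2n\exp\Big(-\frac{c\,\zeta^2pm}{nT^4}\Big).
\end{equation}

It remains to bound $T$. Since $s\ge d/(4D)$ and $D\le R$, we have $\Lambda_l/s\le Ce^L\kappa_1^l$. In the sum $\sum_{l=1}^{D-1}\log(1+Ce^L\kappa_1^l)$, every term is at most $CL$. The terms with $l>L/\log(1/\kappa_1)$ add up to at most $C$. As $L\ge\log2$, the sum is at most $CL\min\{L,D\}$. Thus $T\le(R/\varepsilon)^Ce^{CL\min\{L,D\}}$. If the constant in \eqref{hyp} is large enough, the right side of \eqref{tail} is at most $\zeta$.
\end{IEEEproof}

\begin{lemma}\label{lem:root}
Let $\widehat K$ be symmetric with $\|\widehat K-Z^\top Z/(mn)\|_2\le\zeta'$, and let $\widehat S$ be computed from $\widehat K$ as in Step 4. Then
\[
\|\widehat S-S^*\|_F\le2\sqrt2\,\rms{Z-M^*}+4\sqrt{r\zeta'} .
\]
\end{lemma}
\begin{IEEEproof}
The rescaling is a projection onto a ball containing $S^*$, so we may ignore it. Let $K=Z^\top Z/(mn)$, $E_1=K^{1/2}-S^*$ and $E_2=\widehat K_+^{1/2}-K^{1/2}$. By \eqref{AY}, $\|E_1\|_F\le\sqrt2\rms{Z-M^*}$. Since $\widehat K\succeq-\zeta'I$, we have $\|\widehat K_+-K\|_2\le2\zeta'$. The inequality $\|A^{1/2}-B^{1/2}\|_2\le\|A-B\|_2^{1/2}$ for $A,B\succeq0$ \cite[Theorem X.1.1]{Bhatia} gives $\|E_2\|_2\le\sqrt{2\zeta'}$. Now $\widehat S$ is a best rank-$r$ approximation of $S^*+E_1+E_2$, and $S^*$ has rank at most $r$. Therefore
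\[
\|\widehat S-S^*\|_F^2\le2\langle\widehat S-S^*,E_1+E_2\rangle\le2\|\widehat S-S^*\|_F\big(\|E_1\|_F+\sqrt{2r}\,\|E_2\|_2\big),
\]
which gives the claim.
\end{IEEEproof}

{\em Proof of Theorem \ref{thm:up}:}
Choose $C_0$ so that Lemma~\ref{lem:rank} holds and $\kappa_1^D\le\sqrt\varepsilon$. The expected total number of selected rows is at most $Dpm=\zeta^2m$, so this number exceeds $\zeta m$ with probability at most $\zeta$. By Lemma~\ref{lem:conc}, \eqref{good} holds at all stages except with probability $(D+1)\zeta\le\varepsilon$. The loss never exceeds $4\alpha^2$, so the exceptional event contributes at most $4\alpha^2\varepsilon$ to its expectation.

Assume that \eqref{good} holds at all stages, and put $\Delta_k=\rms{Z_k-X_k}$. By \eqref{horner}, \eqref{ideal} and $\|Q\|_\infty\le\beta$,
\[
\Delta_{D-1}\le\kappa G,\qquad \Delta_{k-1}\le\kappa\rms{Z_kW_k-X_k}\quad(1\le k\le D-1).
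\]
Apply Lemma~\ref{lem:step} with $Z=Z_k$, $X=\bar X_k$ and $\zeta'=C\varepsilon/R$. This gives
\[
\Delta_{k-1}\le\kappa_1\Delta_k+C\sqrt\varepsilon\,\kappa_1^{-k/2}.
\]
Hence
\[
\Delta_0\le G\kappa_1^D+C\sqrt\varepsilon\sum_{k\ge1}\kappa_1^{k/2-1}\le C\sqrt\varepsilon .
\]
Since $X_0=M^*$ and $r\le R$, Lemma~\ref{lem:root} with $Z=Z_0$ yields $\|\widehat S-S^*\|_F\le C\sqrt\varepsilon$. The bound on $\cE_{\rm sub}$ follows from \eqref{sub}. \hfill$\blacksquare$

\section{PROOF OF THEOREM \ref{thm:low}}\label{sec:low}
We construct two priors on $\cC$, indexed by $h\in\{0,1\}$, which can be told apart only if some row has $N$ observed entries in one small block of columns. Condition \eqref{lowhyp} remains true when $N$ is increased by one. We may therefore choose the parity of $N$, at the cost of changing $C$ and weakening $r>N$ to $r\ge N$.

Both constructions have the following form. There are at most $2r$ disjoint \emph{groups}, each of $w=\lfloor\eta n/(8r)\rfloor\ge\eta n/(16r)$ columns. Each row of $M^*$ is constant on every group and zero outside the groups. The groups are arranged in at most $r$ \emph{blocks}, each containing at most $N+1$ groups. Independently for every row and block, we draw a uniform sign $\chi$ and an independent phase
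\[
\phi\ \text{ uniform on }\ \{(h\pi+2\pi a)/N:\ a=0,\dots,N-1\}.
\]
On each group of the block, $Q_{ij}$ equals $\chi$ times a fixed trigonometric polynomial in $\phi$. This polynomial has degree at most one, is bounded by $\beta$ and does not depend on $h$. We set $M^*=g(Q)$, so that $\|M^*\|_\infty\le\alpha$.

\begin{lemma}\label{lem:tv}
The laws $\mathbb{P}_0,\mathbb{P}_1$ of the data under the two priors are at total variation distance at most $1/6$.
\end{lemma}
\begin{IEEEproof}
Fix $\Omega$, a row, a block and the sign $\chi$. Suppose that the row has fewer than $N$ observed entries in the block. The probability $\prod_j(1+y_jQ_{ij})/2$ of a given pattern of bits is then a trigonometric polynomial in $\phi$ of degree less than $N$. Its average over the $N$ phases is its constant coefficient, for either $h$. So the conditional laws given $\Omega$ agree unless some row has at least $N$ observed entries in some block. This cannot happen if $N>d$. Otherwise, by \eqref{lowhyp}, its probability is at most
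\[
mr\binom dN\Big(\frac{(N+1)w}n\Big)^N\le\frac1{N!}\Big(\frac{N+1}8\Big)^N\le\Big(\frac e6\Big)^N<\frac16 .
\]
\end{IEEEproof}

\begin{lemma}\label{lem:test}
Let $\ell_0,\ell_1$ be fixed functions of the estimate with $\ell_0+\ell_1\ge2\delta$. Suppose that under prior $h$, with probability at least $11/12$, the matrix $M^*$ is such that every estimate has loss at least $\ell_h$. Then the minimax error is at least $\delta/3$.
\end{lemma}
\begin{IEEEproof}
For any estimator, Lemma~\ref{lem:tv} gives $\mathbb{P}_0(\ell_0\ge\delta)+\mathbb{P}_1(\ell_1\ge\delta)\ge5/6$. So under one of the priors the loss is at least $\delta$ with probability at least $5/12-1/12=1/3$.
\end{IEEEproof}

{\em Proof of Theorem \ref{thm:low}, bound on $\cE$:}
Take $N$ even. Use $r$ blocks of one group each, with $Q_{ij}=\chi\beta\cos\phi$. Then $M^*\in\cC$. Expand $g(\beta\cos\phi)^2=\sum_{k\in\mathbb Z}\gamma_ke^{{\rm i}k\phi}$. By \eqref{series}, all $\gamma_k\ge0$ and $\gamma_N\ge a_1a_{N-1}(\beta/2)^N$. The mean of $g(\beta\cos\phi)^2$ under prior $h$ is $\mu_h=\sum_{k\in\mathbb Z}(-1)^{hk}\gamma_{kN}$. Hence
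\[
\Delta:=\mu_0-\mu_1\ge4\gamma_N\ge e^{-CN}.
\]
We have $\|S^*\|_F^2=(rw/n)\hat\mu$, where $\hat\mu$ is an average of $mr$ independent variables in $[0,\alpha^2]$ with mean $\mu_h$. If the constant in the hypothesis $m\ge e^{CN}$ is large enough, Chebyshev's inequality gives $|\hat\mu-\mu_h|\le\Delta/4$ with probability at least $11/12$. In that case $\|S^*\|_F$ lies in
\[
I_h=\big\{\sqrt{(rw/n)x}:\ 0\le x\le\alpha^2,\ |x-\mu_h|\le\Delta/4\big\}.
\]
The distance between $I_0$ and $I_1$ is at least $\sqrt{rw/n}\,\Delta/(4\alpha)$, and $rw/n\ge\eta/16$. Lemma~\ref{lem:test} with $\ell_h(\widehat S)={\rm dist}(\|\widehat S\|_F,I_h)^2$ gives $\cE\ge c\eta\Delta^2\ge\eta e^{-CN}$. \hfill$\blacksquare$

{\em Proof of Theorem \ref{thm:low}, bound on $\cE_{\rm sub}$:}
Take $N$ odd, with $N\le r$. Use $B=\lfloor r/N\rfloor$ blocks of $N+1$ groups each. On the groups of such a block, $Q_{ij}$ takes the values
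\[
\chi\beta\qquad\text{and}\qquad\chi\beta\cos(\phi+2\pi a/N),\quad a=0,\dots,N-1 .
\]
Add $r-BN$ blocks of one group each, with $Q_{ij}=\chi\beta$. There are $r+B$ groups in all. Let $\xi_i\in\reals^{r+B}$ list the values of row $i$ of $M^*$ on the groups, and let $\Sigma_h=\E\,\xi_i\xi_i^\top$ under prior $h$. The independent signs make $\Sigma_h$ block diagonal.

Define $x\in\reals^N$ by $x_a=g(\beta\cos(2\pi a/N))$. Since $N$ is odd, the phases for $h=1$ are those for $h=0$ shifted by $\pi$, modulo $2\pi$. So on a large block, $\xi_i$ equals $\chi\,(\alpha,(-1)^hx')$, where $x'$ is a uniformly random cyclic shift of $x$.

Expand $g(\beta\cos\phi)=\sum_{k\in\mathbb Z}\gamma_k'e^{{\rm i}k\phi}$. All $\gamma_k'\ge0$, and $\gamma'_{\pm k}\ge a_k(\beta/2)^k$ for odd $k>0$. Every residue modulo $N$ has an odd representative in $[-N,N]$. Therefore every discrete Fourier coefficient of $x$ satisfies
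\[
\hat x(l):=\frac1N\sum_ax_ae^{-2\pi{\rm i}al/N}=\sum_{k\equiv l\ ({\rm mod}\ N)}\gamma_k'\ge e^{-CN}.
\]
The matrix $\E\,x'x'^\top$ is circulant with eigenvalues $N\hat x(l)^2$. The cross terms between the first group of a block and its other groups have opposite signs in $\Sigma_0$ and $\Sigma_1$. Hence
\begin{equation}\label{sum}
\Sigma_0+\Sigma_1\succeq e^{-CN}I_{r+B}.
\end{equation}

The $N$ shifts of $x$ are linearly independent. So on a large block, $\xi_i$ is uniform, up to sign, on $N$ linearly independent vectors. It follows that $\Sigma_h$ has rank exactly $r$, that $M^*\in\cC$, and that $\xi_i^\top\Sigma_h^\dagger\xi_i=r$, where $\dagger$ denotes the pseudoinverse. Let $\widehat\Sigma=m^{-1}\sum_i\xi_i\xi_i^\top$. After whitening on the range of $\Sigma_h$, the expected squared Frobenius distance from $\widehat\Sigma$ to the identity is at most $r^2/m\le1/48$. By Markov's inequality, $\widehat\Sigma\succeq\Sigma_h/2$ with probability at least $11/12$.

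Let the columns of $U\in\reals^{n\times(r+B)}$ be the indicators of the groups, scaled to unit length. Then $S^{*2}=(w/n)U\widehat\Sigma U^\top$. On the event above, every projector $\widehat P$ has loss
\[
\tr\big(S^{*2}(I-\widehat P)\big)\ge\ell_h(\widehat P):=\frac w{2n}\tr\big(U\Sigma_hU^\top(I-\widehat P)\big).
\]
If $\widehat P$ has rank at most $r$, then $\tr(UU^\top(I-\widehat P))\ge B\ge r/(2N)$. By \eqref{sum}, $\ell_0+\ell_1\ge\eta e^{-CN}$, and Lemma~\ref{lem:test} completes the proof. \hfill$\blacksquare$

\section{PROOFS OF THE COROLLARIES}\label{sec:cor}
{\em Proof of Corollary \ref{cor:rate}:}
For the upper bound, take $\varepsilon=d^{-1}e^{-c_1t}$ in Theorem~\ref{thm:up}. Since $t\le d$, the condition $d\ge2D$ holds when $c_1$ is small and $d$ exceeds a constant. For smaller $d$, the estimate $\widehat S=0$ suffices. We have $R\le(D+1)^r\le(C\log m)^r$, so $L\le2c_1\sqrt{\log m}$ for large $m$. Hence
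\[
e^{CL^2}\le m^{4Cc_1^2},\qquad (R/\varepsilon)^C\le m^{C\nu_1+o(1)} .
\]
Both are at most $m^{\nu/4}$ if $c_1$ and $\nu_1$ are small, and then \eqref{hyp} holds.

For the lower bound we use Theorem~\ref{thm:low}. If $d\le\sqrt{\log m}$, take $N=d+2$ and $\eta=1$. Otherwise take $N=\lceil\sqrt{\log m}\rceil$ and $\eta=d^{-1}e^{-\sqrt{\log m}}$, so that $rm(d\eta/r)^N\le r^{1-N}\le1$. In both cases $m\ge e^{CN}$ and $\eta n\ge8r$ for large $m$, provided $\nu_1\le\nu/2$. \hfill$\blacksquare$

{\em Proof of Corollary \ref{cor:bits}:}
For (a), apply Theorem~\ref{thm:up} with $\varepsilon/C$ in place of $\varepsilon$. Here $R\le(r+1)^D$, so $L\le C\ell\log(2r)$ and $L\min\{L,D\}\le C\ell^2\log(2r)$.

For (b), let $C$ be the constant of Theorem~\ref{thm:low}. Take $N=\lfloor\ell/(2C)\rfloor$, which is at least $3$ for small $\varepsilon$, and $\eta=\sqrt\varepsilon$. Then $\eta n\ge8r$, $m\ge\varepsilon^{-1/2}\ge e^{CN}$ and $\eta e^{-CN}\ge\varepsilon$. An error below $\varepsilon$ is therefore possible only if both alternatives in \eqref{lowhyp} fail. \hfill$\blacksquare$

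\end{document}
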